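# The Limits of Slot Encodings for Model Transformations: Tight Binding Exponents for Forest-Shaped and Closed DSLTrans Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded verifiers for model transformations represent the source model by slots and create a firing variable for each binding of a rule's match elements to slots. In Lúcio's prover for DSLTrans, a rule with $m$ match elements receives about $K^m$ such variables when every class has $K$ slots. We ask how many of them symmetry breaking can remove.

We answer this up to polylogarithmic factors for two families of rules, over metamodels without inheritance whose only multiplicity constraints are acyclic to-one associations. (i) If the to-one links of each match pattern form a forest and all classes have bound $K$, the optimal number of bindings is $K^\lambda$, where $\lambda$ is the value of an explicit linear program. (ii) If a pattern of any shape mentions all to-one links of its elements, the exponent is the size of its largest antichain, and we also determine the optimum for per-class bounds. The upper bounds use sparse layouts with nearly linearly many slots. The lower bounds hold for every symmetry-breaking scheme that keeps a copy of each model within the bounds.

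The optimum depends on the rule set as a whole. For every $m$ and $\varepsilon>0$ there are rules of arity $m$ that each fire at most $K$ times and each need nearly linearly many bindings, but that together need $\Omega(K^{m-\varepsilon})$.

## 1 Introduction

Model-Driven Engineering uses transformations to generate models and code, so an error in a transformation reaches everything it generates. DSLTrans [2] is a rule language restricted to make formal analysis possible. Lúcio's recent prover [1] computes a bound $K_C$ for each class $C$, allocates that many *slots*, and asks an SMT solver for a counterexample.

In this workflow, the cost of a rule with match pattern $F$ is governed by the product

$$\prod_{v\in V(F)}K_{C_v},\tag{1}$$

where $C_v$ is the class of $v$. The Target Production Bound [1, Section 5.3] uses (1) to bound the number of firings. The encoder [1, Appendix A.2] creates one firing variable per injective binding, so (1) also describes the number of variables.

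As a bound on firings, (1) is easy to improve, because an element reached through a to-one association is determined by its predecessor. Improving the number of *variables* is harder. The encoder must choose its bindings before the solver chooses a model, and one set of bindings must serve every model. This paper determines how small that set can be for the rule families named in the abstract.

### 1.1 Previous Approaches

Model finders use symmetry breaking to discard isomorphic copies of a model [3, 4]. Galeotti et al. [5] also delete the link variables that no canonical model uses. Their "tight bounds" are computed for one chosen canonical form.

Optimizing over all canonical forms leads to *universal graphs*. The closest result is due to Allen, Böttcher and Liebenau [9]. Up to polylogarithmic factors, $n^{2-1/D}$ edges are necessary and sufficient for a graph that contains every $n$-vertex $D$-degenerate graph. This corresponds to rules that match a single link.

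**What is new.** We minimize the number of occurrences of several patterns at once. The patterns may follow chains of associations, share classes, and compete for the same slots. We know of no earlier determination of these exponents. The one-link case is a typed analogue of [9], and we claim no novelty for it.

### 1.2 Contributions of This Paper

All results concern the acyclic to-one metamodels of Definition 3.1, and all bounds are up to polylogarithmic factors.

1. **Sparse layouts.** For every rule set and uniform bound $K$, a layout with about $K$ slots and at most $K^\lambda$ bindings represents every model within the bound (Theorem 4.1(a)).
2. **A matching lower bound.** If each rule is forest-shaped or closed, no placement of models on slots does better, however many slots it uses (Theorem 4.1(b)).
3. **The optimal per-class product.** For closed rules, and for a single rule whose elements have distinct classes, we replace (1) by an optimal product defined through antichains (Theorem 4.2, Corollary 4.3).
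4. **Interference between rules.** Rules of exponent $1$ can have a joint exponent arbitrarily close to their arity. Every rational number in $[0,1)$ is the fractional part of an optimal exponent (Corollary 4.4).

### 1.3 Paper Organization

- Section 2 gives a running example.
- Section 3 defines the metamodels, the encodings and the linear program.
- Section 4 states the theorems and delimits them.
- Sections 5 and 6 prove the upper and lower bounds.
- Sections 7–9 cover related work, threats to validity and open questions.

## 2 Running Example: UML to Java

Consider a simplified UML metamodel in which each property has one owning class and one data type, and each class has one package and one stereotype. A generator for Java might use these match patterns:

```
R1 (qualified field):  prop --owner--> cls --package--> pkg
R2 (field type):       prop --type--> dt
R3 (annotation):       cls --stereotype--> st
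R4 (typed field):      cls <--owner-- prop --type--> dt
```

With at most $K$ elements per class, each rule fires at most $K$ times on any model. The number of bindings that an encoding needs varies much more.

| Rules | Bindings in [1] | Optimum, up to logarithms |
|---|---|---|
| R1 | $K^3$ | $K$ |
| R2 alone, or R3 alone | $K^2$ | $K$ |
| R4 | $K^3$ | $K^2$ |
| R1, R2 | $K^3$ | $K^{3/2}$ |
| R1, R2, R3 | $K^3$ | $K^{5/3}$ |

Think of a slot as an address of about $\log K$ bits. Rule R1 is cheap if a property's address reveals the address of its owner. Rule R2 is cheap if it reveals the address of its type. An address of this length cannot reveal both, so its bits must be divided. Section 3.3 computes the best division for the last row.

## 3 The Fragment and the Encoding Model

### 3.1 Foundational Definitions

A *typed graph* has finitely many vertices, each with a class, and directed links labelled by associations with matching end classes. A *match* of one typed graph in another is an injection that preserves classes and links. Attributes play no role here.

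**Definition 3.1 (ATO Metamodel).** A finite metamodel is *acyclic to-one* (ATO) if:

- **M1 (Flat classes):** there is no inheritance.
- **M2 (Multiplicities):** each association is either *unconstrained* or *to-one*. For a to-one association $e$, each element $x$ of its source class has exactly one outgoing $e$-link, to an element written $x.e$. Incoming links are not restricted.
- **M3 (Acyclicity):** the to-one associations form an acyclic digraph on the classes.

A *model* is a typed graph that obeys M2. We call the elements $x.e$ the *successors* of $x$.

**Notation.** Let $\mathrm{out}(C)$ be the set of to-one associations leaving $C$, and let $D=\max_C|\mathrm{out}(C)|$. Let $\Pi(C)$ be the set of paths of to-one associations starting at $C$, including the empty path $\epsilon$. We write $x.\pi$ for the element reached along $\pi$. By M3, $\ell=\max_C|\Pi(C)|$ is finite. It is the closure size $a+1$ of [1]. The number of classes is $c$.

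**Definition 3.2 (Pattern).** A *pattern* $F$ is a nonempty typed graph in which no vertex has two outgoing links of the same to-one association. Let $\mathrm{out}_F(v)$ be the set of to-one associations that leave $v$ in $F$.

- $F$ is *forest-shaped* if its to-one links, with directions ignored, form a forest. Parallel to-one links count as a cycle. Unconstrained links may be arbitrary.
- $F$ is *closed* if $\mathrm{out}_F(v)=\mathrm{out}(C_v)$ for all $v$.
- The *completion* $\bar F$ is obtained by repeatedly adding a fresh successor for each missing to-one link.

If $F$ is forest-shaped, so is $\bar F$, and then $\pi\mapsto v.\pi$ is injective for every $v$. A transformation enters our results only through its finite, nonempty set $\mathcal F$ of match patterns. We write $m$ for their maximum number of vertices.

### 3.2 Placement Schemes and Layouts

Fix positive integers $K_C$ and put $K=\max_C K_C$. A model is *within bounds* if it has at most $K_C$ elements of each class $C$.

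**Definition 3.3 (Placement Scheme).** A *placement scheme* consists of a finite set $U$ of slots and an injection $\phi_M:V(M)\to U$ for each model $M$ within bounds. Its *bindings* for $F$ are

$$B_F=\{\phi_M\circ\mu:\ M\text{ is within bounds and }\mu\text{ is a match of }F\text{ in }M\}.$$

Any symmetry-breaking constraint that admits a copy of each model yields a placement scheme: choose one admitted copy per model. Each binding in $B_F$ then matches in some admitted assignment. If the rule has no guards or backward links, it fires there, so its firing variable cannot be deleted. Our lower bounds apply to all placement schemes. Our upper bounds use a special kind.

**Definition 3.4 (Layout).** A *layout* is a typed graph $G$, not required to obey M2, in which every model within bounds has a match. Its vertices are the slots.

A layout gives a placement scheme whose bindings are all matches of $F$ in $G$. The encoder of [1] uses the complete layout.

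To use another layout, create link variables only for its links and firing variables only for its matches. Keep the multiplicity constraints, and give each firing its own target slots. Every admitted source assignment is then a model, all its matches have firing variables, and every model within bounds is represented. No bounded counterexample is lost and no spurious one is introduced.

Link variables can be included in the count by adding the two-vertex pattern of each association to $\mathcal F$. These patterns are forest-shaped.

Throughout, the metamodel and patterns are fixed, $K$ is large, logarithms are binary, and $[n]=\{1,\dots,n\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $(\log K)^{O(1)}$.

### 3.3 The Share Program

Elements with many incoming paths are few, and our layout gives them short addresses. We therefore examine one address position at a time, and call an element *live* if its address is long enough to have that position.

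**Definition 3.5 (Live Sets and Shapes).** A *live set* of $F$ is a set $S\subseteq V(\bar F)$ such that $v.e\in S$ implies $v\in S$. A *shape* consists of a class $C$ and a prefix-closed set $\tau\subseteq\Pi(C)$, possibly empty. The shape of $v$ under $S$ has class $C_v$ and path set

$$\tau_S(v)=\{\pi:v.\pi\in S\}.$$

**Definition 3.6 (Binding Exponent).** A *share assignment* gives a number $\beta(\tau,e)\ge0$ to every shape $\tau$ of class $C$ and every $e\in\mathrm{out}(C)$, subject to

$$\sum_e\beta(\tau,e)\le1,\qquad \beta(\tau,e)=0\ \text{ if }e\notin\tau.$$

Define

$$\mathrm{cost}_\beta(F,S)=\sum_{v\in S\cap V(F)}\Big(1-\sum_{e\in\mathrm{out}_F(v)}\beta(\tau_S(v),e)\Big),$$

$$\lambda(\mathcal F)=\min_\beta\ \max_{F\in\mathcal F,\ S\text{ live}}\mathrm{cost}_\beta(F,S).$$

This is a finite linear program with integer coefficients. Hence $\lambda(\mathcal F)$ is a computable rational number, and it is at most $m$. A share is the fraction of an address that is tied to one successor. That fraction costs nothing in a rule that mentions the link.

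For R1–R3, let $o,t,p,s$ be the shares of owner, type, package and stereotype when everything is live. The three costs are $3-o-p$, $2-t$ and $2-s$. Since $o+t\le1$ and $p+s\le1$, their sum is at least $5$. Using $o=p=2/3$ and $t=s=1/3$ wherever the successor is live keeps all costs at most $5/3$. Thus $\lambda=5/3$.

### 3.4 Antichains

Write $u\rightsquigarrow v$ if $v=u.\pi$ for some path $\pi$, possibly empty. An *antichain* is a set of vertices of $F$ none of which reaches another. The *width* $w(F)$ is the largest size of an antichain.

**Definition 3.7 (Antichain Product).** Put

$$\kappa(v)=\min_{u\rightsquigarrow v}K_{C_u},\qquad \kappa_i=\max_{\substack{W\text{ antichain}\\|W|=i}}\ \min_{v\in W}\kappa(v),\qquad A(F)=\prod_{i=1}^{w(F)}\kappa_i.$$

Note that $\kappa_1\ge\kappa_2\ge\cdots$. If $F$ has no to-one links, $A(F)$ equals (1). For uniform bounds, $A(F)=K^{w(F)}$.

An *end* of a live set $S$ is a vertex of $S$ with no successor in $S$. Let $\nu(S)$ be the number of ends. Call $\beta$ *full* if $\sum_e\beta(\tau,e)=1$ whenever $\tau$ contains a nonempty path.

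**Lemma 3.8 (Ends and Antichains).** The ends of a live set $S\subseteq V(F)$ form an antichain. Every antichain is the set of ends of the live set of vertices that reach it. If $F$ is closed and $\beta$ is full, then $\mathrm{cost}_\beta(F,S)=\nu(S)$.

*Proof.* If one end reached another, the second vertex of the path would be a live successor of the first end. Conversely, let $S$ consist of the vertices that reach an antichain $W$. Each vertex of $S\setminus W$ has a successor in $S$. No vertex of $W$ has one, by M3 and the antichain condition. Finally, for closed $F$ and full $\beta$, an end contributes $1$ to the cost and any other live vertex contributes $0$. ∎

## 4 The Binding Theorems

### 4.1 Theorem Statements

**Theorem 4.1 (Binding Exponent Theorem).** Let the metamodel be ATO, let $K_C=K$ for all $C$, and let $\lambda=\lambda(\mathcal F)$.

(a) There is a layout with $\tilde O(K)$ slots in which each $F\in\mathcal F$ has $\tilde O(K^\lambda)$ matches.

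(b) If each pattern of $\mathcal F$ is forest-shaped or closed, then every placement scheme satisfies $\sum_{F\in\mathcal F}|B_F|=\tilde\Omega(K^\lambda)$.

**Theorem 4.2 (Per-Class Binding Theorem).** Let the metamodel be ATO, with bounds $K_C$.

(a) There is a layout, depending only on the metamodel and the bounds, with $\tilde O(K_C)$ slots of each class $C$, in which every closed pattern $F$ has $\tilde O(A(F))$ matches.

(b) Let $F$ be any pattern, and suppose $K_C\ge|V(\bar F)|$ for all $C$. Then every placement scheme satisfies $|B_F|=\tilde\Omega(A(F))$.

The parts (a) are proved in Section 5 and the parts (b) in Section 6.

**Where the argument breaks.** The hypothesis of Theorem 4.1(b) cannot simply be dropped. Take three to-one associations from one class to another. Take three patterns, each joining two vertices by two of these associations. When everything is live, their costs sum to at least $4$, so $\lambda\ge4/3$.

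However, an element has at most one successor that it reaches twice. Regard that successor, or an arbitrary one if there is none, as the value of a single new association. Every match is a match of the one-link pattern of this association, which needs only $\tilde O(K)$ bindings by Theorem 4.2(a).

### 4.2 Significance

For one rule with distinct classes, the shape of the pattern needs no restriction.

**Corollary 4.3 (A Single Rule).** Over an ATO metamodel, let the vertices of $F$ have pairwise distinct classes, and let all $K_C\ge|V(\bar F)|$. The least possible value of $|B_F|$ is $\tilde\Theta(A(F))$.

*Proof.* Declare the associations absent from $F$ unconstrained. This enlarges the set of models and makes $F$ closed, so Theorem 4.2(a) gives the upper bound. Theorem 4.2(b), for the original metamodel, gives the lower bound. ∎

Rule sets behave differently.

**Corollary 4.4 (Interference).** Let all bounds equal $K$.

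(a) Take classes $C_1,\dots,C_m$ with $D$ to-one associations from each $C_i$ to $C_{i+1}$. Let $\mathcal F$ contain all directed paths from $C_1$ to $C_m$. Each pattern has at most $K$ matches in a model, and alone it needs $\tilde\Theta(K)$ bindings. The optimum for $\mathcal F$ is $\tilde\Theta\big(K^{\,m-(m-1)/D}\big)$.

(b) Take $D$ to-one associations from one class to another, and let $1\le k\le D$. For every set of $k$ associations, let $\mathcal F$ contain the star that follows them to $k$ distinct leaves. The optimum for $\mathcal F$ is $\tilde\Theta\big(K^{\,k+1-k/D}\big)$.

*Proof.* All these patterns are forest-shaped, so it suffices to compute $\lambda$. Give share $1/D$ to each association that leads to a live successor. A path with $j\ge1$ live vertices then costs $j-(j-1)/D$. A star with a live centre and $j$ live leaves costs $j+1-j/D$. Both expressions are nondecreasing in $j$.

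Conversely, take any $\beta$ and let everything be live. In (a), the path that follows a smallest share at every step costs at least $m-(m-1)/D$. In (b), the $k$ smallest shares sum to at most $k/D$.

A match of a path is determined by its first vertex, and the bound for one path alone is Corollary 4.3. ∎

The shares $1/D$ also show that $\lambda\le m-1/D$ whenever every pattern with $m$ vertices has a to-one link. Indeed, a live set either misses a vertex of such a pattern or contains that link. In this situation (1) always admits a polynomial improvement. By Corollary 4.4(a), however, no saving in the exponent holds uniformly over metamodels, even for connected rules that fire only linearly often.

### 4.3 Claim Boundary

**What is proved:** matching bounds, up to polylogarithmic factors, on the number of slot bindings needed to represent all models within bounds, under the hypotheses above.

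**What remains undetermined:** the exact exponent for general rule sets containing a pattern that is neither forest-shaped nor closed. For uniform bounds, the theorems place their optimum between $\tilde\Omega(K^{\max_F w(F)})$ and $\tilde O(K^\lambda)$.

**What is not claimed:** lower bounds on solver time, on encodings that do not enumerate bindings, or on encoders that use the property, guards or backward links to discard models or matches. The bounds $K_C$ are taken as given, and no proof here uses the cutoff theorem of [1].

## 5 Sparse Layouts

Fix a share assignment $\beta$. We give each element an address length, divide the address according to $\beta$, and show that no address is overloaded.

### 5.1 Heights

For a model within bounds, define weights by

$$\omega(x)=\frac{K}{K_{C_x}}+\sum_{(y,e):\,y.e=x}\omega(y).$$

The recursion terminates by M3. Each element $y$ contributes $K/K_{C_y}$ to the total once per path in $\Pi(C_y)$, so $\sum_x\omega(x)\le c\ell K$. Put

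$$L=\lceil\log(c\ell K)\rceil,\qquad \theta=4c\ell,\qquad h(x)=L-\lfloor\log\omega(x)\rfloor\in\{0,\dots,L\}.$$

We call $h(x)$ the *height* of $x$.

**Lemma 5.1 (Heights).**

1. $h(x.e)\le h(x)$ and $2^{h(x)}\le\theta K_{C_x}$.
2. At most $2^j$ elements have height $j$.
3. For fixed $y$ and $e$, at most $2^{j-h(y)+1}$ elements $x$ of height $j$ satisfy $x.e=y$.

*Proof.* We have $2^{L-h(x)}\le\omega(x)<2^{L-h(x)+1}$. Item 1 follows from $\omega(x.e)\ge\omega(x)\ge K/K_{C_x}$ and $2^L<2c\ell K$. Item 2 holds because the total weight is at most $2^L$. The elements in item 3 have total weight at most $\omega(y)$. ∎

### 5.2 Balancing with Fixed Lists

The next lemma is a standard expander argument. Its lists are chosen before the weights are known.

**Lemma 5.2 (List Balancing).** For $N$ items and $Q$ buckets, one can give every item a list of at most $\lceil\log(4NQ)\rceil$ buckets with the following property. For any nonnegative item weights with total at most $W$ and maximum at most $W_0$, each item can be sent to a bucket on its list so that every bucket receives weight at most $2W_0+2W/Q$.

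*Proof.* Draw $d=\lceil\log(4NQ)\rceil$ independent uniform buckets per item. The probability that, for some $k\le Q$, the lists of some $k$ items lie within $\lfloor k/2\rfloor$ buckets is at most

$$\sum_{k\ge1}N^kQ^k2^{-dk}\le\tfrac13.$$

Fix lists for which this does not occur. Hall's theorem, applied with two copies of each bucket, assigns any set of at most $Q$ items with at most two items per bucket.

Sort the items by decreasing weight, cut them into consecutive groups of $Q$, and assign each group in this way. The first group adds at most $2W_0$ to a bucket. An item in a later group weighs no more than the average of the preceding group. Hence the later groups add at most $2W/Q$ in total. ∎

### 5.3 The Layout

A *profile* of class $C$ is a map $g:\Pi(C)\to\{0,\dots,L\}$ that does not increase when a path is extended and that satisfies $2^{g(\epsilon)}\le\theta K_C$. Each class has at most $(L+1)^\ell$ profiles. By Lemma 5.1(1), every element $x$ has a profile $\pi\mapsto h(x.\pi)$. Write $g/e$ for the map $\pi\mapsto g(e\pi)$.

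For $t\in[L]$, the set $g^t=\{\pi:g(\pi)\ge t\}$ is a shape. We reserve

$$b(g,e)=\Big\lfloor\sum_{t=1}^L\beta(g^t,e)\Big\rfloor$$

address bits for $e$. The term $\beta(g^t,e)$ vanishes for $t>g(e)$, and the shares at each level sum to at most $1$. Therefore, for every integer $j\ge0$,

$$\sum_{e:\,g(e)\le j}b(g,e)\le j.\tag{2}$$

In particular, $b_0(g)=g(\epsilon)-\sum_e b(g,e)$ is nonnegative.

**Slots.** A slot of class $C$ consists of a profile $g$, a bucket $z_e\in[2^{b(g,e)}]$ for each $e\in\mathrm{out}(C)$, and an index in $[6^D2^{b_0(g)}]$. There are $6^D2^{g(\epsilon)}$ slots with profile $g$, and hence $\tilde O(K_C)$ slots of class $C$.

**Links.** For each $b\in\{0,\dots,L\}$, apply Lemma 5.2 with the slots as items and $2^b$ buckets. This gives lists $\Lambda_b(u)$ of size $O(L)$. A slot with profile $g$ and buckets $(z_e)$ has an $e$-link to a slot $u$ exactly when

$$u\text{ has profile }g/e\quad\text{and}\quad z_e\in\Lambda_{b(g,e)}(u).$$

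All well-typed links of unconstrained associations are present. Call the resulting graph $G_\beta$.

**Lemma 5.3 (Completeness).** $G_\beta$ is a layout.

*Proof.* Take a model within bounds. We place each element in a slot with its own profile, treating successor classes first.

Fix a profile $g$ and put $j=g(\epsilon)$. Order the outgoing to-one associations so that $g(e_1)\le\dots\le g(e_k)$, and write $s_i=b(g,e_1)+\dots+b(g,e_i)$. By (2), $s_i\le g(e_i)$.

We choose the buckets $z_{e_1},\dots,z_{e_k}$ in turn for the elements of profile $g$. After step $i$, a *cell* is the set of these elements with given values of the first $i$ buckets. We maintain that each cell has at most $6^i2^{j-s_i}$ elements. For $i=0$ this is Lemma 5.1(2).

In step $i$, treat each current cell separately. Weight a slot $u$ by the number of elements $x$ in the cell for which $x.e_i$ has been placed at $u$. By Lemma 5.1(3), each weight is at most

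$$2^{j-g(e_i)+1}\le2\cdot2^{j-s_i}.$$

Lemma 5.2 assigns a bucket to each $u$, and we give $x$ the bucket assigned to the slot of $x.e_i$. Each new cell has size at most

$$4\cdot2^{j-s_i}+2\cdot6^{i-1}2^{j-s_i}\le6^i2^{j-s_i}.$$

After step $k$, each cell has at most $6^D2^{b_0(g)}$ elements, so they can receive distinct indices. The placement is injective, and the choice of buckets preserves every link. ∎

**Lemma 5.4 (Counting Matches).** A pattern $F$ has at most

$$\tilde O(1)\cdot\max\ 2^{\sum_{t=1}^L\mathrm{cost}_\beta(F,S_t)}$$

matches in $G_\beta$. The maximum is over live sets $S_1,\dots,S_L$ with $2^t\le\theta K_{C_v}$ for all $v\in S_t\cap V(F)$.

*Proof.* There are $\tilde O(1)$ choices of profiles $g_v$ for the vertices of $F$. Fix one that occurs in a match. Then $g_{v.e}=g_v/e$ for every to-one link of $F$.

Put $h(v)=g_v(\epsilon)$ for $v\in V(F)$. Each other vertex of $\bar F$ has a unique form $v.e\pi$ with $v\in V(F)$ and $e\notin\mathrm{out}_F(v)$. Give it height $g_v(e\pi)$. Induction on the length of $\pi$ shows that $h(v.\pi)=g_v(\pi)$ for all $v\in V(F)$ and all $\pi$. The sets $S_t=\{v:h(v)\ge t\}$ are therefore live, meet the stated condition, and satisfy $\tau_{S_t}(v)=g_v^t$.

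Choose slots for the vertices of $F$, successors first. For $e\in\mathrm{out}_F(v)$, the bucket $z_e$ of $v$ must lie in a known list of size $O(L)$. So the number of choices for $v$ is at most

$$\tilde O(1)\cdot2^{\,h(v)-\sum_{e\in\mathrm{out}_F(v)}b(g_v,e)}.$$

Now $h(v)$ is the number of $t$ with $v\in S_t$, and $b(g_v,e)>\sum_t\beta(\tau_{S_t}(v),e)-1$. The exponents therefore sum to at most $\sum_t\mathrm{cost}_\beta(F,S_t)+O(1)$. ∎

**Proof of Theorem 4.1(a).** Take an optimal $\beta$. Lemma 5.4 gives $\tilde O(2^{\lambda L})=\tilde O(K^\lambda)$ matches. ∎

**Proof of Theorem 4.2(a).** Take any full $\beta$, and let $F$ be closed. A set $S_t$ in Lemma 5.4 contains every vertex that reaches one of its members. Hence $\theta\kappa(v)\ge2^t$ for all $v\in S_t$. By Lemma 3.8,

$$\mathrm{cost}_\beta(F,S_t)=\nu(S_t)\le\#\{i:\theta\kappa_i\ge2^t\}.$$

The sum over $t$ is at most $\sum_i\log(\theta\kappa_i)=\log A(F)+O(1)$. ∎

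## 6 Why Is This Optimal?

A placement scheme may inspect the entire model before it places any element. To control this freedom, we use random models in which the placement of certain small sets carries far less information than the links pointing into them.

We use the chain rule and subadditivity for Shannon entropy $H$, and the fact that conditioning on $Z$ lowers entropy by an amount between $0$ and $H(Z)$. We also use two standard estimates [16].

- **E1 (Pinsker):** distributions with relative entropy at most $\delta$ have total variation distance at most $\sqrt\delta$.
- **E2 (Continuity):** distributions on $N$ points at total variation distance $\varepsilon$ have entropies within $\varepsilon\log N+1$ of each other. This is Fano's inequality applied to an optimal coupling.

We may assume $\log|U|=O(\log K)$. If the patterns under consideration have more than $K^m$ bindings, there is nothing to prove. Otherwise at most $mK^m$ slots occur in their bindings. Elements placed elsewhere belong to no match, so they can be moved to $cK$ spare slots without changing any binding.

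All models in this section contain every well-typed link of every unconstrained association.

### 6.1 The Antichain Bound

Fix a pattern $F$ and put $f=|V(\bar F)|$.

**Lemma 6.1 (Height Lower Bound).** Let $h:V(\bar F)\to\{0,1,2,\dots\}$ vanish outside $V(F)$ and satisfy $h(v.e)\le h(v)$ and $f\,2^{h(v)}\le K_{C_v}$. Let $h^-(v)$ be the largest height of a successor of $v$, or $0$ if there is none. Every placement scheme satisfies

$$\log|B_F|\ge\sum_v\big(h(v)-h^-(v)\big)-O(\log\log K).$$

*Proof.* Put $s=\lceil\log\log K\rceil$ and $k_v=\max\{0,h(v)-h^-(v)-s\}$.

**1. The random model.** For each $v\in V(\bar F)$, take a separate pool of elements of class $C_v$,

$$P_v=\{0,1\}^{h^-(v)}\times\{0,1\}^{k_v}.$$

Since $|P_v|\le2^{h(v)}$, the pools are within bounds. Choose independent uniformly random functions $\rho_v:\{0,1\}^{h(v)}\to\{0,1\}^{k_v}$. Writing $r|j$ for the first $j$ bits of a string $r$, define

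$$x_v(r)=\big(r|h^-(v),\ \rho_v(r|h(v))\big)\in P_v.$$

Let the $e$-successor of $(y,z)\in P_v$ be $x_{v.e}(y)$. This is defined because $h(v.e)\le h^-(v)$. For each string $r$ of length $\max_v h(v)$, the map $v\mapsto x_v(r)$ is a match of $F$.

**2. A random binding.** Let $\phi$ be the placement of this model. Choose $r$ uniformly and independently of the model, and put $X_v=\phi(x_v(r))$. The tuple $(X_v)_{v\in V(F)}$ lies in $B_F$, so its entropy is at most $\log|B_F|$.

**3. Its entropy.** List the vertices with $k_v>0$ in order of nondecreasing height. For such a vertex $v$, let $X_{<v}$ and $\rho_{<v}$ refer to the earlier listed vertices. Let $Z$ be the restriction of $\phi$ to their pools and to $P_v$. Each of these pools has at most $2^{h(v)-s}$ elements, so

$$H(Z)\le f\,2^{h(v)-s}\log|U|=O(2^{h(v)}).$$

The triple $(r,\rho_{<v},Z)$ determines $X_{<v}$. Given $Z$, the slot $X_v$ determines $\rho_v(r|h(v))$, because $\phi$ is injective. Thus

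$$\begin{aligned}
H(X_v\mid X_{<v})&\ge H\big(\rho_v(r|h(v))\mid r,\rho_{<v},Z\big)\\
&=2^{-h(v)}\sum_{y\in\{0,1\}^{h(v)}}H(\rho_v(y)\mid\rho_{<v},Z)\\
&\ge2^{-h(v)}\big(H(\rho_v\mid\rho_{<v})-H(Z)\big)\ \ge\ k_v-O(1).
\end{aligned}$$

Summing over the listed vertices proves the lemma. ∎

**Proof of Theorem 4.2(b).** For $t\ge1$, let $V_t=\{v\in V(F):\kappa(v)\ge f2^t\}$. These sets are live and decreasing. Choose a live set $S_t\subseteq V_t$ that maximizes $\nu$ and, subject to this, is largest. By Lemma 3.8,

$$\nu(S_t)=\#\{i:\kappa_i\ge f2^t\}.$$

We show that the sets $S_t$ are nested. For a live set $S$ we have $\nu(S)=|S|-|\Gamma(S)|$, where $\Gamma(S)$ is the set of vertices with a successor in $S$. Since $\Gamma(S\cup S')=\Gamma(S)\cup\Gamma(S')$ and $\Gamma(S\cap S')\subseteq\Gamma(S)\cap\Gamma(S')$,

$$\nu(S_t\cup S_{t+1})\ge\nu(S_t)+\nu(S_{t+1})-\nu(S_t\cap S_{t+1})\ge\nu(S_t).$$

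The last step uses the optimality of $S_{t+1}$. The choice of $S_t$ now forces $S_{t+1}\subseteq S_t$.

The function $h(v)=\#\{t:v\in S_t\}$ therefore meets the hypotheses of Lemma 6.1. A vertex $v$ is an end of $S_t$ exactly when $h^-(v)<t\le h(v)$. Hence

$$\sum_v\big(h(v)-h^-(v)\big)=\sum_t\nu(S_t)=\sum_i\lfloor\log(\kappa_i/f)\rfloor=\log A(F)-O(1).\qquad∎$$

### 6.2 Extracting Shares from a Placement Scheme

From now on all bounds equal $K$. We construct one random model for all forest-shaped rules and read off shares from its placement.

Put $q=m\ell$, so that every completion has at most $q$ vertices. A *kind* $\sigma$ consists of a class $C$, a shape $\tau$ of $C$, and an injective colouring $\chi:\Pi(C)\to[q]$. It is *live* if $\tau\ne\emptyset$. For $e\in\mathrm{out}(C)$, the kind $\sigma/e$ has the class to which $e$ points, the shape $\{\pi:e\pi\in\tau\}$, and the colouring $\pi\mapsto\chi(e\pi)$. It is live exactly when $e\in\tau$.

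Number the kinds $1,\dots,J$ so that $\sigma/e$ always precedes $\sigma$. The number $J$ is a constant. Put

$$\Delta=\lceil\log K\rceil^3,\qquad n=\lfloor K/(J\Delta^J)\rfloor.$$

The $j$-th kind $\sigma$ receives a pool $P_\sigma$ of $n_\sigma$ elements of its class, where $n_\sigma=n\Delta^j$ if $\sigma$ is live and $n_\sigma=1$ otherwise. There are at most $K$ elements in all.

For each $\sigma$ and $e$, independently choose the $e$-links of $P_\sigma$ as a uniformly random *balanced* map $P_\sigma\to P_{\sigma/e}$, meaning one with fibres of equal size. Such maps exist because $n_{\sigma/e}$ divides $n_\sigma$. Call the model $M$ and its placement $\phi$.

Let $Z_\sigma$ record the outgoing links and the slots of all elements in pools that precede $P_\sigma$. Choose $x\in P_\sigma$ uniformly and independently of $M$. Write

$$X_\sigma=\phi(x),\qquad Y_e=x.e,\qquad Y_E=(Y_e)_{e\in E}.$$

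**Lemma 6.2 (Successors Remain Random).** There is $\delta=O(1/\log^2K)$ such that, for every kind $\sigma$ of class $C$ and every $E\subseteq\mathrm{out}(C)$,

$$H(Y_E\mid Z_\sigma)\ge\sum_{e\in E}\log n_{\sigma/e}-\delta.$$

*Proof.* If $\sigma$ is not live, the sum is zero. Otherwise each earlier pool has at most $n_\sigma/\Delta$ elements, so $H(Z_\sigma)=O(n_\sigma\log K/\Delta)$.

Maps from an $N$-set to a $k$-set have at most $(N+1)^k$ vectors of fibre sizes. When $k$ divides $N$, the balanced vector has the largest multinomial coefficient. So there are at least $k^N/(N+1)^k$ balanced maps. The maps on $P_\sigma$ belonging to $E$ consequently have joint entropy, given $Z_\sigma$, at least

$$n_\sigma\sum_{e\in E}\log n_{\sigma/e}-O(n_\sigma\log K/\Delta).$$

By subadditivity over $P_\sigma$, this entropy is at most $n_\sigma H(Y_E\mid Z_\sigma,x)\le n_\sigma H(Y_E\mid Z_\sigma)$. Divide by $n_\sigma$. ∎

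**Lemma 6.3 (Information Shares).** For each live kind $\sigma$ of class $C$ there are numbers $\gamma(\sigma,e)\ge0$ with sum at most $1$, vanishing when $\sigma/e$ is not live, such that for all $E\subseteq\mathrm{out}(C)$,

$$H(X_\sigma\mid Y_E,Z_\sigma)\ge\Big(1-\sum_{e\in E}\gamma(\sigma,e)\Big)\log n-O(1).$$

*Proof.* Write $X=X_\sigma$ and $Z=Z_\sigma$, and order $\mathrm{out}(C)$ arbitrarily. Since $M$ determines $Z$ and $\phi$ is injective,

$$H(X\mid Z)\ge H(X\mid M)=\log n_\sigma\ge\log n.$$

Using conditional mutual information, define

$$I_e=I(X;Y_e\mid Y_{<e},Z),\qquad\gamma(\sigma,e)=I_e/H(X\mid Z).$$

The chain rule gives $\sum_eI_e\le H(X\mid Z)$. If $\sigma/e$ is not live, then $Y_e$ is constant and $I_e=0$.

Apply Lemma 6.2 to the associations up to and including $e$, and subtract the trivial upper bound on $H(Y_{<e}\mid Z)$. This gives $H(Y_e\mid Y_{<e},Z)\ge\log n_{\sigma/e}-\delta$. So for any set $E'$ of associations preceding $e$,

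$$I(X;Y_e\mid Y_{E'},Z)\le\log n_{\sigma/e}-H(Y_e\mid X,Y_{<e},Z)\le I_e+\delta.$$

The chain rule along $E$ yields $I(X;Y_E\mid Z)\le\sum_{e\in E}I_e+D\delta$. Therefore

$$H(X\mid Y_E,Z)\ge\Big(1-\sum_{e\in E}\gamma(\sigma,e)\Big)H(X\mid Z)-D\delta.$$

The factor in parentheses is nonnegative, and $H(X\mid Z)\ge\log n$. ∎

### 6.3 Adding the Costs Along a Forest

**Lemma 6.4 (Forest Additivity).** Let $F$ be forest-shaped. Give its vertices pairwise distinct kinds $\sigma_v$ of the right classes, with $\sigma_{v.e}=\sigma_v/e$ for every to-one link of $F$. Then

$$\log|B_F|\ge\sum_{v\in V(F)}H\big(X_{\sigma_v}\mid Y_{\mathrm{out}_F(v)},Z_{\sigma_v}\big)-O(1).$$

*Proof.* List the vertices $v_1,\dots,v_k$ in the order of their kinds, so that successors come first. Let $F_i$ be the forest of to-one links on $v_1,\dots,v_i$. Let $\Omega_i$ be the set of tuples $(x_1,\dots,x_i)$, with $x_j\in P_{\sigma_{v_j}}$, that respect these links.

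**1. Uniform marginals.** Root a component of $F_i$ anywhere and fix the element at its root. Following a link forwards leaves one choice. Following a link backwards leaves a fixed positive number of choices, because the maps are balanced. The number of extensions thus does not depend on the root element. Hence, in a uniform tuple of $\Omega_i$, every coordinate is uniform on its pool, and distinct components are independent.

*Experiment $i$* samples $M$ and then a uniform tuple of $\Omega_i$. Let $\eta_i$ be the entropy of $(\phi(x_1),\dots,\phi(x_i))$ in this experiment. Then $\eta_0=0$. The pools are distinct, so every tuple of $\Omega_k$ is a match, and $\eta_k\le\log|B_F|$.

**2. Comparing consecutive experiments.** Fix $i\ge1$, and put

$$\sigma=\sigma_{v_i},\qquad Z=Z_\sigma,\qquad E=\mathrm{out}_F(v_i),\qquad \mathbf x=(x_1,\dots,x_{i-1}).$$

Let $Y$ be the part of $\mathbf x$ at the vertices $v_i.e$ with $e\in E$. These vertices lie in distinct components of $F_{i-1}$, since $F$ is forest-shaped. The record $Z$ determines $\Omega_{i-1}$, and the pair $(Z,\mathbf x)$ determines $\phi(\mathbf x)$.

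In experiment $i-1$, step 1 shows that $Y$ is uniform on $\prod_{e\in E}P_{\sigma/e}$ given $Z$. Given $(Z,Y)$, the tuple $\mathbf x$ is uniform among the members of $\Omega_{i-1}$ that extend $Y$.

In experiment $i$, the element $x_i$ is uniform given $M$, and $Y=(x_i.e)_{e\in E}$. Thus $(\phi(x_i),Y,Z)$ is distributed as $(X_\sigma,Y_E,Z_\sigma)$. Given $(M,x_i)$, the tuple $\mathbf x$ is again uniform among the members of $\Omega_{i-1}$ that extend $Y$.

**3. The new coordinate.** In experiment $i$, it follows that $\mathbf x$ and $\phi(x_i)$ are independent given $(Z,Y)$. Hence

$$H(\phi(x_i)\mid\phi(\mathbf x))\ge H(\phi(x_i)\mid Z,\mathbf x)=H(X_\sigma\mid Y_E,Z_\sigma).$$

**4. The old coordinates.** The law of $Z$ is the same in both experiments. The relative entropy of the law of $(Z,Y)$ in experiment $i$, with respect to its law in experiment $i-1$, is therefore

$$\sum_{e\in E}\log n_{\sigma/e}-H(Y_E\mid Z_\sigma)\le\delta.$$

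By E1, these laws are at total variation distance $O(1/\log K)$. The conditional law of $\phi(\mathbf x)$ given $(Z,Y)$ is the same in both experiments, so the two laws of $\phi(\mathbf x)$ are at least as close. This tuple has at most $|U|^m$ values. By E2, its two entropies differ by $O(1)$.

Steps 3 and 4 give $\eta_i\ge\eta_{i-1}+H(X_\sigma\mid Y_E,Z_\sigma)-O(1)$. Sum over $i$. ∎

**Proof of Theorem 4.1(b).** For a nonempty shape $\tau$, let $\beta(\tau,e)$ be the average of $\gamma(\sigma,e)$ over all kinds $\sigma$ with that class and shape. For an empty shape let it be $0$. By Lemma 6.3, $\beta$ is a share assignment.

Take a forest-shaped $F\in\mathcal F$, a live set $S$, and an injection $\chi:V(\bar F)\to[q]$. Give each $v\in V(F)$ the kind $\sigma_v$ with shape $\tau_S(v)$ and colouring $\pi\mapsto\chi(v.\pi)$. This colouring is injective because $\bar F$ is forest-shaped. The kinds are distinct because they colour $\epsilon$ differently, and they satisfy $\sigma_{v.e}=\sigma_v/e$.

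Apply Lemma 6.4, discard the nonnegative terms with $v\notin S$, and bound the others by Lemma 6.3:

$$\log|B_F|\ge\sum_{v\in S\cap V(F)}\Big(1-\sum_{e\in\mathrm{out}_F(v)}\gamma(\sigma_v,e)\Big)\log n-O(1).$$

Now average over $\chi$. For each $v$, the induced colouring is uniform among the injections $\Pi(C_v)\to[q]$. Since $\log n=\log K-O(\log\log K)$, we obtain

$$\log|B_F|\ge\mathrm{cost}_\beta(F,S)\log K-O(\log\log K).\tag{3}$$

Increase the shares until $\beta$ is full. No cost increases, so (3) remains valid.

For a closed $F\in\mathcal F$, Lemma 3.8 now gives $\mathrm{cost}_\beta(F,S)\le w(F)$, and (3) follows from Theorem 4.2(b). Thus (3) holds for all $F\in\mathcal F$ and all live sets, with a single share assignment. By the definition of $\lambda$, one of these costs is at least $\lambda$. ∎

## 7 Related Work

### 7.1 Bounded Verification and Symmetry Breaking

The slot encoding and the product (1) are taken from Lúcio [1]. Kodkod [3] combines symmetry breaking with a sparse representation of relations, and Reger, Riener and Suda [4] study symmetry avoidance in finite model finding. The idea of deleting variables that no canonical model uses appears in the work of Galeotti et al. [5]. Definition 3.3 applies that idea to rule bindings and allows every canonical form.

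### 7.2 Universal Graphs and Hypergraphs

Babai et al. [6] showed that a graph containing all graphs with $n$ edges needs nearly $n^2$ edges. Chung and Graham [7] showed that $O(n\log n)$ edges suffice for all $n$-vertex trees. These are the precedents for rule R4 and for a single to-one link, respectively.

Later work treats bounded degree [8], bounded degeneracy [9], bounded density [10], and hypergraph versions of these classes [11, 12, 13]. Those papers minimize the number of edges of the host, with much better control of logarithmic factors than ours.

Our layout borrows two ideas from this literature. Vertices are separated into blocks by degree in [9]. Product addresses whose coordinates are balanced one after another are used in [8, 11]. The usual lower bounds there count non-isomorphic graphs. Section 6.2 refines such counting so that it assigns a separate share to each association and shape.

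### 7.3 Parallel Join Evaluation

The term *share*, and the division of an address among hashed attributes, come from Afrati and Ullman [14]. Koutris, Beame and Suciu [15] choose shares according to which values are frequent, which is the counterpart of our live sets. Their objective is the communication load of a join. Ours is the number of slot tuples that can ever match, and our addresses are themselves used in the addresses of other elements.

## 8 Threats to Validity

**Internal validity.** The proofs have not been mechanized. The lists of Lemma 5.2 come from a probabilistic argument, so an implementation would need certified lists or would have to accept a probability of error.

**External validity.** The hidden factors depend on the metamodel and can be large. At the small per-class bounds reported in [1], the complete layout may well be smaller than $G_\beta$. We report no experiments. Inheritance, one-to-one associations and cyclic to-one associations are outside the ATO fragment.

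**Construct validity.** We count structural bindings. This measures one component of a slot encoding, and it does not measure the postcondition formula or the solver's search.

## 9 Conclusion and Future Work

For forest-shaped and closed rules over ATO metamodels, a linear program gives the exact exponent of the number of bindings that a slot encoding needs under uniform bounds. For closed rules, an antichain product gives the optimum under per-class bounds, up to polylogarithmic factors. The product used in [1] can be reduced from $K^m$ to nearly $K$ for an individual rule, yet a set of such rules can force an exponent arbitrarily close to $m$.

Three questions remain:

- **General patterns:** determine the exponent for rule sets with patterns that are neither forest-shaped nor closed.
- **Per-class bounds for rule sets:** find a finite formula that extends both theorems.
- **Small scopes:** reduce the logarithmic factors enough for sparse layouts to help at practical bounds.
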